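# False Associations in Deep Linear Constrained Predictive Coding: A Polygon Law for Whitened Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-constrained predictive coding (CCPC) derives a circuit of multi-compartment neurons and whitening interneurons from a predictive objective. We ask what this circuit predicts when the target is uncorrelated with the input. For the averaged learning dynamics of the linear circuit with at least two hidden layers, the answer need not be zero.

The conductances, together with an eigenvalue of the target covariance, assign a length to each link of the hierarchy. With zero thresholds, an equilibrium with whitened hidden layers and a nonzero predictor exists if and only if, for some eigenvalue, these lengths are the sides of a nondegenerate polygon. We find all such predictors for arbitrary widths and thresholds. Those built on the leading eigenvalues are locally stable when interneurons learn fast and basal and apical rates match, under explicit conditions on thresholds and widths. When the last length exceeds the sum of the others and feedback between hidden layers is weaker than feedforward drive, we instead prove a sharp bound on the predictor, for all data and all equilibria. Finally, a deep scalar chain with unit conductances, zero thresholds and equal learning rates can stably predict the wrong sign.

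## 1 Introduction

Predictive coding (PC) models the cortex as a hierarchy in which each layer predicts a neighboring one [1, 2]. Golkar et al. [3] showed that bounding the covariance of the hidden layers turns linear PC into a circuit, BioCCPC, with several features of pyramidal-cell physiology. They solved the problem faced by one layer when its neighbors are given. The layers must solve these problems simultaneously, and the resulting input-output map was not determined.

A basic test of such a map is to remove the signal. *If input and target are uncorrelated, must the circuit stop predicting one from the other?* Unconstrained linear PC passes this test (Sec. 2.1). We show that CCPC can fail it. The hidden layers can form a chain in which each is strongly correlated with the next, although the two ends are uncorrelated. Every synapse then sees evidence for keeping its weight. We call such a state a *false association*.

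**Contributions**

- For uncorrelated data, we determine the predictors of all equilibria with whitened hidden layers. Their existence and size are governed by a polygon inscribed in a circle (Theorem 1).
- Under explicit conditions on rates, widths and thresholds, we prove that false associations are locally stable (Theorem 2). With positive thresholds and dominant feedback, the polygon condition makes every whitened equilibrium with zero predictor unstable (Theorem 3).
- Below the transition, and with non-dominant feedback between hidden layers, we bound the predictor sharply for arbitrary data (Theorem 4).
- In a deep scalar chain with equal learning rates, an association stays stable even after the correlation is reversed (Proposition 1).

## 2 Related work and review of constrained predictive coding

The closest work is [3], which gives the single-layer solution, rank bounds and a weak-feedback expansion. Related circuits with one hidden layer perform reduced-rank regression and canonical correlation analysis [4, 5]. Stability theory for Hebbian/anti-Hebbian circuits now includes local, multi-timescale and global results [6, 7, 8], all for a single layer. Deep linear PC has been analyzed through its equilibrated energy [9, 10], without the covariance constraint. The effect studied here needs both depth and the constraint, and to our knowledge has not been described.

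Several tools are borrowed. Reweighting layers to symmetrize feedback appears in [11, 12]. Conserved commutators along a chain are familiar from [13], and we use ideas from two-subspace geometry [14] and the $\sin 2\theta$ theorem [15]. One mode of the circuit behaves like a frustrated ring of planar spins. Its threshold parallels the effective-resistance criterion of [16], and its wrong-sign state resembles twisted states of oscillators [17]. For inscribed polygons we rely on [18, 19].

**Notation.** Layers are numbered $0,\dots,n$, with widths $d_l$ and $n\ge3$. Link $l$ joins layers $l-1$ and $l$. The matrix $Z_l\in\mathbb R^{d_l\times T}$ holds the activities on $T$ samples, divided by $\sqrt T$, with $Z_0=X$ and $Z_n=Y$. We write $C_l=Z_lZ_l^\top$ and $C_{yx}=YX^\top$, and assume that $C_x=C_0$ and $C_y=C_n$ are invertible. The eigenvalues of $C_y$ are $\lambda_1\ge\dots\ge\lambda_{d_n}$, and $\lambda_{d_n+1}:=0$. The operator norm is $\|\cdot\|$.

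### 2.1 Review of constrained predictive coding

**Neural dynamics.** Hidden layer $l$ has basal weights $B_l$, apical weights $A_{l+1}$ and a square interneuron matrix $Q_l$. In [3] these are $\mathbf W_b^{(l-1)}$, $\mathbf W_a^{(l)}$ and $\mathbf Q^{(l)}$. The layer has apical and basal conductances $a_l,b_l>0$ and a threshold $c_l\ge0$. Put $N_l=Q_l^\top Q_l$. With unit constraint scale and the interneuron normalization of [3, SM A],
$$\dot z_l=b_lB_lz_{l-1}+a_lA_{l+1}^\top z_{l+1}-(b_l+c_l)z_l-a_lN_lz_l.\tag{1}$$

**Learning.** Evaluating the plasticity rules at the steady state of (1) and averaging over samples gives
$$\dot B_l=\eta_b(Z_l-B_lZ_{l-1})Z_{l-1}^\top,\qquad \dot A_l=\eta_a(Z_lZ_{l-1}^\top-A_l),\qquad \dot Q_l=\eta_qQ_l(C_l-I).\tag{2}$$
The basal rule of [3] carries a factor $b_l$, which we absorb into its learning rate. The forward pass computes the *predictor* $F=A_nB_{n-1}\cdots B_1$.

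An *equilibrium* is a stationary point of (2) at which (1) is asymptotically stable and every hidden layer satisfies $C_l\preceq I$. It is *whitened* if every hidden $C_l$ is an orthogonal projector, of any rank. This is the form of the solution in [3, Theorem 1].

**The unconstrained case.** At a stationary point of ordinary linear PC with weights $W_l$, the scaled errors obey $E_l=W_{l+1}^\top E_{l+1}$ and $E_1X^\top=0$. Moreover $Y-FX=\Sigma E_n$ for some $\Sigma\succ0$ [9]. If $C_{yx}=0$, then $0=F^\top E_nX^\top=-F^\top\Sigma^{-1}FC_x$, so $F=0$.

## 3 The polygon of a network

**Side lengths.** Given an eigenvalue $\lambda$ of $C_y$, define
$$s_l=\prod_{m=l}^{n-1}\frac{a_m}{b_m}\quad(l<n),\qquad s_n=\frac1\lambda .$$
The *polygon inequalities* are
$$s_j<\sum_{l\ne j}s_l\qquad(1\le j\le n).\tag{3}$$
They hold exactly when there is a convex polygon with these sides inscribed in a circle, and that polygon is unique ([18]; [19, Theorem 1]). Write its central angles as $4\phi_l$ and its radius as $1/(4J)$. Thus (3) is equivalent to the existence of a solution, necessarily unique, of
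$$\sin2\phi_l=2Js_l,\qquad \phi_l>0,\qquad \sum_{l=1}^n\phi_l=\frac\pi2.\tag{4}$$

These equations have a simple meaning. A neuron's responses form a unit vector in sample space, and $\phi_l$ is the angle across link $l$. Basal and apical inputs balance when $\sin(2\phi_l)/s_l$ is the same on every link. Uncorrelated ends make the total angle $\pi/2$.

**Gain and critical thresholds.** When (3) holds, set
$$\gamma(\lambda)=\prod_{l=1}^n\cos\phi_l,\qquad \kappa_l(\lambda)=\frac{\sin\phi_l\,\cos(\phi_l+\phi_{l+1})}{\sin\phi_{l+1}}>0 .$$
We call $\lambda$ *admissible* if (3) holds and $c_l/b_l\le\kappa_l(\lambda)$ in every hidden layer. It is *strictly admissible* if all these inequalities are strict. With zero thresholds, both notions reduce to (3).

## 4 Biological interpretation

### 4.1 Conductances and leaks

In [3], conductances encode the inverse variances $1/\sigma_l^2$ of the PC model. Under that correspondence the side lengths are proportional to
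$$\sigma_1^2,\ 2\sigma_2^2,\ \dots,\ 2\sigma_{n-1}^2,\ \sigma_n^2/\lambda .$$
So (3) fails precisely when one link is declared at least as noisy as all the others together. That link then absorbs the whole mismatch between input and target. The somatic leak, which sets $c_l$, gives a second protection: it removes the whitened polygon state once $c_l>b_l\kappa_l$ in some layer.

### 4.2 Features and limitations

The results concern the linear circuit and the averaged rules (2). Stability is local, and we do not determine which attractor a random initialization selects. Equilibria that are not whitened are covered only by Theorem 4. We make no claim that the experiments of [3], which use shallow networks and tuned constraint scales, exhibit false associations.

## 5 Theoretical arguments

Proofs are in the Supplementary Materials (SM).

**Every whitened false association comes from a polygon.**

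**Theorem 1.** *Let $C_{yx}=0$. The nonzero predictors of whitened equilibria are exactly*
$$F=\sum_{p=1}^k\gamma(\lambda^{(p)})\sqrt{\lambda^{(p)}}\;e_pf_p^\top C_x^{-1/2},\qquad 1\le k\le\min_l d_l.\tag{5}$$
*Here the $e_p$ are orthonormal eigenvectors of $C_y$ with admissible eigenvalues $\lambda^{(p)}$, and the $f_p$ are arbitrary orthonormal vectors. In particular, if all $c_l=0$, such a predictor exists if and only if (3) holds for some eigenvalue of $C_y$.*

Any input direction can therefore serve as the cue. The mean squared error of (5) exceeds that of predicting zero by $\sum_p\gamma(\lambda^{(p)})^2\lambda^{(p)}$.

**Learning maintains these associations.**

**Theorem 2.** *Let $C_{yx}=0$. Fix a predictor (5) built on $\lambda_1,\dots,\lambda_k$, all strictly admissible. Suppose that*

1. *$d_1=k$ or $c_1>0$;*
2. *$d_{n-1}=k$ or $a_{n-1}\lambda_{k+1}<b_{n-1}+c_{n-1}$.*

*If $\eta_a=\eta_b$ and $\eta_q/\eta_b$ is sufficiently large, this predictor is realized by a Lyapunov stable equilibrium. Every nearby solution converges exponentially to an equilibrium whose predictor has the form (5) with the same eigenvalues.*

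**Strong feedback destabilizes the correct answer.**

**Theorem 3.** *Let $C_{yx}=0$, let all $c_l>0$, and let (3) hold for $\lambda_1$. Suppose that $a_l>b_l+c_l$ for $l\le n-2$ and $a_{n-1}\lambda_1>b_{n-1}+c_{n-1}$. Then every whitened equilibrium with $F=0$ is linearly unstable, for all positive learning rates.*

**Below the transition, the data bound the prediction.** Define
$$t=\lambda_1(s_1+\dots+s_{n-1}).$$
The condition $t\le1$ says that the last side is too long for the polygon to close.

**Theorem 4.** *Suppose that $a_l\le b_l$ and $a_l<b_l+c_l$ for $l\le n-2$. If $t<1$, then for arbitrary $C_{yx}$ every equilibrium, whitened or not, satisfies*
$$\|FC_x^{1/2}\|\le\frac{1}{1-t}\,\|C_{yx}C_x^{-1/2}\|.$$
*When all $c_l=0$, the constant is optimal already for scalar data. If $t=1$ and $C_{yx}=0$, every equilibrium has $F=0$.*

The norm on the right is that of the least-squares predictor.

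**An association can survive reversal of the evidence.**

**Proposition 1.** *Let all widths be one, $a_l=b_l=1$, $c_l=0$, $C_x=C_y=1$ and $C_{yx}=\cos\theta$, where $0<\theta<\min(\pi,n\pi/4)$. There is an equilibrium with $F=\cos^n(\theta/n)$. Put $h=\tan(\theta/n)$. The equilibrium is exponentially stable if $\eta_a=\eta_b$ and $\nu=\eta_q/\eta_b$ satisfies*
$$2\nu(1-h^2)>1+2h^2(1+h^2)+\frac{2nh^2}{1-h^2}.\tag{6}$$
*With all three rates equal, (6) holds for uncorrelated data if $n\ge10$, and for every correlation in $(-1,1)$ if $n\ge30$.*

With these conductances, equal rates are exactly those of [3, Algorithm 1]. For $n\ge30$, this single stable branch keeps $F>0.84$ as the true correlation moves from near $1$ to near $-1$.

## 6 Worked examples

Take uncorrelated data, a scalar target and arbitrary hidden widths. After fixing the conductances, take the thresholds positive and sufficiently small. Stability refers to the rates of Theorem 2.

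**A uniform conductance ratio.** Let $C_y=1$ and $a_l/b_l=\epsilon$. Let $\epsilon_*>0$ solve $\epsilon_*+\dots+\epsilon_*^{n-1}=1$. It equals $0.618\ldots$ for two hidden layers and decreases to $1/2$ with depth.

| Ratio | Conclusion | Theorem |
|---|---|---|
| $\epsilon\le\epsilon_*$ | Every equilibrium has $F=0$ | 4 |
| $\epsilon_*<\epsilon<1/\epsilon_*$ | A stable false association exists | 2 |
| $1<\epsilon<1/\epsilon_*$ | In addition, whitened equilibria with $F=0$ are unstable | 3 |
| $\epsilon\ge1/\epsilon_*$ | Every whitened equilibrium has $F=0$ | 1 |

At $\epsilon=1$ the polygon is regular and $\gamma=\cos^n(\pi/2n)$. This is about $0.65$ for two hidden layers and tends to $1$ with depth.

**Unit variances.** The conductances used in [3] give sides $(1,2,\dots,2,1/\lambda)$. For $n\ge4$, Theorems 2 and 4 give a complete alternative. If $\lambda\le1/(2n-3)$, every equilibrium has $F=0$. Otherwise there is a stable false association. Every fixed target variance falls in the second case at sufficient depth.

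## 7 Conclusion

Consistency between neighboring layers does not guarantee that a linear CCPC hierarchy agrees with its data. On uncorrelated data, the whitened states in which it fails to do so are described exactly by inscribed polygons, and learning can make them attractors. When feedback between hidden layers is weaker than feedforward drive, the condition $t<1$ excludes them and limits the amplification of weak correlations. The global basins of attraction and the nonlinear case remain open.

## Broader impact

This work is theoretical. It identifies a failure mode of a learning model and supports no clinical conclusions.

# Supplementary Materials

## A Derivation of the polygon states

### A.1 Equilibrium equations

Let $S_l\subseteq\mathbb R^T$ be the row space of $Z_l$ and $P_l$ its orthogonal projector. Put $G_l=Z_l^\top Z_l$ and $K=G_n$. Let $w_l=1/s_l$ for $l<n$ and $w_n=1$, so that $w_{l+1}/w_l=a_l/b_l$. For hidden layers, define
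$$\tau_l=w_l(1+c_l/b_l),\qquad M_l=\tau_lI+w_{l+1}N_l,\qquad H_l=w_lP_{l-1}+w_{l+1}G_{l+1}.$$
The steady state of (1) solves
$$M_lZ_l=w_lB_lZ_{l-1}+w_{l+1}A_{l+1}^\top Z_{l+1}.$$
Let $\mathbb M$ be the block tridiagonal matrix of this system in the hidden activities, with diagonal blocks $M_l$.

At any equilibrium, (2) gives the first two of the following identities, and substitution gives the others:
$$A_l=Z_lZ_{l-1}^\top,\quad B_lZ_{l-1}=Z_lP_{l-1},\quad M_lZ_l=Z_lH_l,\quad FX=YG_{n-1}P_{n-2}\cdots P_0.\tag{7}$$
Transposing the third identity shows that
$$H_lS_l\subseteq S_l,\qquad H_l\succeq\tau_lI\ \text{ on }S_l.\tag{8}$$

At a whitened equilibrium, $G_l=P_l$ in hidden layers. By (7), the vectors $(Z_lh_l)_l$ with $h_l\in S_l$ form an $\mathbb M$-invariant subspace. On it, $\mathbb M$ acts as
$$h_l\mapsto H_lh_l-w_lP_lh_{l-1}-w_{l+1}P_lh_{l+1},\qquad h_0=h_n=0.\tag{9}$$
This operator is symmetric. Call its quadratic form $\mathcal Q$. The matrix of (1) is $-\mathbb M$ multiplied by a positive scalar in each layer, so stability of (1) implies that **$\mathcal Q$ is positive definite**.

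We also use a standard form of the Perron–Frobenius argument.

**Lemma 1.** *Let $L$ be symmetric and irreducible, with nonpositive off-diagonal entries. Let $p$ be entrywise positive, with $Lp\ge0$ entrywise. If $Lp\neq0$, then $L\succ0$. If $Lp=0$, then $L\succeq0$ with kernel $\mathbb Rp$.*

*Proof.* Use the identity
$$\xi^\top L\xi=\sum_i\frac{(Lp)_i}{p_i}\xi_i^2+\sum_{i<j}|L_{ij}|\,p_ip_j\Big(\frac{\xi_i}{p_i}-\frac{\xi_j}{p_j}\Big)^2.\qquad\square$$

### A.2 Construction

Let $C_{yx}=0$. For one term of (5), with eigenvalue $\lambda$, put $u=X^\top C_x^{-1/2}f$ and $v=Y^\top e/\sqrt\lambda$. With $\psi_l=\phi_1+\dots+\phi_l$, define the following vectors of $\mathbb R^T$:
$$z_l=u\cos\psi_l+v\sin\psi_l,\qquad z_l^\perp=-u\sin\psi_l+v\cos\psi_l .$$
Different terms, indexed by $p$, occupy orthogonal planes. Let the first $k$ rows of each hidden $Z_l$ be the $z_{l,p}$. Let the remaining rows be zero, and call those neurons *idle*.

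By (4), the components along $z_l^\perp$ cancel in
$$H_lz_l=\frac{\cos\phi_l}{s_l}z_{l-1}+\frac{\cos\phi_{l+1}}{s_{l+1}}z_{l+1}=m_lz_l,\tag{10}$$
where
$$m_l=\frac{\cos^2\phi_l}{s_l}+\frac{\cos^2\phi_{l+1}}{s_{l+1}}=w_l(1+\kappa_l).$$
Set $A_l=Z_lZ_{l-1}^\top$, $B_1=Z_1X^\top C_x^{-1}$, and $B_l=A_l$ for $2\le l<n$. Let $N_l$ be diagonal, with active entries $(m_{l,p}-\tau_l)/w_{l+1}$ and idle entries zero. Admissibility gives $N_l\succeq0$, so we may take $Q_l=N_l^{1/2}$. These weights and activities make (1) and (2) stationary, and (7) gives (5).

The matrix $\mathbb M$ is a direct sum of positive scalars and symmetric tridiagonal matrices $\mathbb M_p$, with diagonal entries $m_l$ and off-diagonal entries $-w_l\cos\phi_l$. The $u$ and $v$ components of (10) give
$$\mathbb M_p(\cos\psi_l)_l=(w_1\cos\psi_1,0,\dots,0),\qquad \mathbb M_p(\sin\psi_l)_l=(0,\dots,0,\lambda\sin\psi_{n-1}).\tag{11}$$
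By Lemma 1, $\mathbb M\succ0$. Hence (1) is stable and we have a whitened equilibrium.

**Correlated scalar data.** Suppose instead that $\phi_l\in(0,\pi/2)$ satisfy $\sin2\phi_l=2Js_l$ and $c_l/b_l\le\kappa_l$, but sum to any $\theta<\pi$. Take $X=z_0^\top$ and $Y=\sqrt\lambda\,z_n^\top$, so the correlation is $\cos\theta$. Equation (10) is unchanged. The last entry in the second identity of (11) becomes $\lambda\cos\phi_n\sin\theta>0$. So the same construction gives an equilibrium with $F=\sqrt\lambda\prod_l\cos\phi_l$.

## B Theoretical section proofs

### B.1 Proof of Theorem 1

Section A.2 realizes every matrix (5). Conversely, fix a whitened equilibrium.

**Step 1: a conserved commutator.** By (8), $[P_l,H_l]=0$. Therefore one skew matrix $\mathcal J$ satisfies
$$\mathcal J=w_l[P_l,P_{l-1}]\quad(1\le l<n),\qquad \mathcal J=[K,P_{n-1}].$$
A commutator with a projector maps its range into its kernel and its kernel into its range. So $\mathcal J^2$ commutes with $P_0,\dots,P_{n-1}$.

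It also commutes with $K$. Since $KP_0=0$, relative to $S_0\oplus S_0^\perp$ we can write
$$P_{n-1}=\begin{pmatrix}*&R^\top\\R&\Pi\end{pmatrix},\qquad K=\begin{pmatrix}0&0\\0&K'\end{pmatrix}.$$
The diagonal blocks of $\mathcal J$ vanish, so $[K',\Pi]=0$. The lower diagonal block of $-\mathcal J^2$ is $K'RR^\top K'=K'(\Pi-\Pi^2)K'$, which commutes with $K'$. We may therefore treat each eigenspace of $\mathcal J^2$ separately.

**Step 2: a sign condition.** We claim that
$$\langle P_lu,P_{l+1}u\rangle>0\qquad\text{if }u\in S_0,\ \mathcal Ju\ne0,\ 0\le l\le n-2.\tag{12}$$
Take $h_m=P_mu$ for $l<m<n$, and $h_m=0$ otherwise. This vector is nonzero because $KP_{n-1}u=\mathcal Ju$. We have $H_mP_mu=P_mH_mu$ and $Ku=0$. So the image of $h$ under (9) vanishes for $m>l+1$ and equals $w_{l+1}P_{l+1}P_lu$ for $m=l+1$. Hence $0<\mathcal Q(h)=w_{l+1}\langle P_lu,P_{l+1}u\rangle$.

**Step 3: nonzero eigenspaces.** Restrict all spaces and operators to an eigenspace on which $\mathcal J^2=-J^2I$, with $J>0$. Then $i=\mathcal J/J$ is orthogonal, $i^2=-I$, and $iS_l=S_l^\perp$ for $l<n$.

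Define the angle operator $\Phi_l$ on $S_{l-1}$ by $\cos^2\Phi_l=P_{l-1}P_l$, with spectrum in $[0,\pi/2]$. For $z\in S_{l-1}$,
$$P_lz=\cos^2\Phi_l\,z+Js_l\,iz.\tag{13}$$
The identity $|P_lz|^2=\langle z,P_lz\rangle$ gives $\sin2\Phi_l=2Js_lI$. So the spectrum of $\Phi_l$ lies in $\{\varphi_l,\pi/2-\varphi_l\}$ for some $\varphi_l\in(0,\pi/4]$. If $\Phi_lz=\phi z$, then $P_lz=\cos\phi\,e^{i\phi}z$.

We prove the following by induction on $l\le n-1$. There are an orthonormal basis $(u_p)$ of $S_0$ and angles $0=\psi_{0,p}<\dots<\psi_{l,p}<\pi/2$ such that:

- for $m\le l$, the vectors $e^{i\psi_{m,p}}u_p$ form a basis of $S_m$;
- for $1\le m\le l$, $\Phi_m$ is diagonal in this basis of $S_{m-1}$, with entries $\psi_{m,p}-\psi_{m-1,p}$;
- at most one of $\Phi_1,\dots,\Phi_l$ is nonscalar.

The case $l=0$ is trivial. For the step, let $\Psi_l$ be the diagonal operator on $S_l$ with entries $\psi_{l,p}$. For $z\in S_l$, the vector $u=z-i\tan\Psi_l\,z$ lies in $S_0$ and has $P_lu=z$. By (13),
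$$\langle P_lu,P_{l+1}u\rangle=Js_{l+1}\langle z,(\cot\Phi_{l+1}-\tan\Psi_l)z\rangle .$$
So (12) yields
$$\cot\Phi_{l+1}\succ\tan\Psi_l.\tag{14}$$

Suppose that $\Phi_{l+1}$ and some $\Phi_j$ with $j\le l$ were both nonscalar. Comparing smallest eigenvalues in (14) gives $\tan\varphi_{l+1}>\tan\varphi_j$. Comparing largest eigenvalues gives $\cot\varphi_{l+1}>\cot\varphi_j$. These contradict each other.

Hence either $\Phi_{l+1}$ is scalar, or all earlier operators are scalar and the basis $(u_p)$ may be chosen freely. In both cases we can take $\Phi_{l+1}$ diagonal. Equation (13) then gives the basis of $S_{l+1}$, and (14) gives $\psi_{l+1,p}<\pi/2$. This completes the induction.

Now $v_p=iu_p$ is an eigenvector of $\Pi$ with eigenvalue $\sin^2\psi_{n-1,p}$. Since at most one $\Phi_l$ is nonscalar, indices with equal $\psi_{n-1,p}$ have identical sequences of angles. As $[K',\Pi]=0$, we may rotate the basis within each such class so that $Kv_p=\lambda^{(p)}v_p$. Then
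$$Jv_p=\mathcal Ju_p=KP_{n-1}u_p=\lambda^{(p)}\sin\psi_{n-1,p}\cos\psi_{n-1,p}\,v_p .$$
Thus $\lambda^{(p)}>0$, and with $\phi_n=\pi/2-\psi_{n-1,p}$ the angle increments solve (4). By (8) and (10), $\lambda^{(p)}$ is admissible. By (7), $FXu_p=\gamma(\lambda^{(p)})Yv_p$.

**Step 4: the kernel contributes nothing.** Restrict to $\ker\mathcal J$. There, consecutive projectors commute, as do $P_{n-1}$ and $K$. Hence
$$\mathcal Q(h)=\sum_{m=1}^{n-1}w_m|P_{m-1}h_m-P_mh_{m-1}|^2+\langle h_{n-1},Kh_{n-1}\rangle.\tag{15}$$

We claim that $S_l\cap S_{l+1}^\perp\subseteq S_0$ for $l\le n-2$. Given $\omega$ in this intersection, set $o_m=P_mP_{m+1}\cdots P_l\omega$ for $m\le l$, and $o_m=0$ for $m>l$. Both sequences $\xi_m=o_m$ and $\xi_m=P_mo_0$ satisfy $P_{m-1}\xi_m=P_m\xi_{m-1}$. Their difference $h$ has $h_0=0$ and $Kh_{n-1}=-P_{n-1}Ko_0=0$. So $\mathcal Q(h)=0$, whence $h=0$ and $\omega=P_lo_0$. Since $|o_0|\le|\omega|$, this forces $\omega=o_0\in S_0$.

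For $u\in S_0$, each difference $(I-P_{l+1})P_l\cdots P_0u$ lies in $S_l\cap S_{l+1}^\perp$. Therefore $P_{n-1}\cdots P_0u\in S_0$, and $FXu=0$.

Summing over eigenspaces gives $FX=\sum_p\gamma(\lambda^{(p)})Yv_pu_p^\top$, which is (5). Each term uses one dimension of every layer, so $k\le\min_l d_l$. $\square$

### B.2 Proof of Theorem 2

Take the equilibrium of Sec. A.2, and rescale time so that $\eta_a=\eta_b=1$ and $\eta_q=\nu$. We work with the variables $(A,B,N)$, where
$$\dot N_l=\nu\big[N_l(C_l-I)+(C_l-I)N_l\big].$$

**Step 1: reduction to an eigenvalue count.** Three operations preserve equilibria:

1. orthogonal changes of basis in the hidden layers;
2. applying to the hidden activities an orthogonal map of $\mathbb R^T$ that commutes with $P_0$ and $K$, and updating $B_1,A_n$ by (7);
3. adding to $B_l$ a matrix that annihilates $Z_{l-1}$.

The first two give an orbit of a compact group, and the third gives a vector bundle over that orbit. The result is a smooth manifold $\mathcal E$ of equilibria, all with predictors of the required form.

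We use two standard facts.

*(a)* If the Jacobian has at least $\operatorname{codim}\mathcal E$ eigenvalues with negative real part, its zero eigenvalue is semisimple with eigenspace tangent to $\mathcal E$. The equilibrium is then stable, and nearby solutions converge exponentially to points of $\mathcal E$ [21, Theorem 2.1 and Remarks 2.2]. The same follows for $Q_l$, because $\|\dot Q_l\|_F^2=\nu^2\operatorname{Tr}[(C_l-I)N_l(C_l-I)]$.

*(b)* Consider a matrix $\begin{pmatrix}L_{11}&L_{12}\\ \nu L_{21}&\nu L_{22}\end{pmatrix}$ with $L_{22}$ invertible. As $\nu\to\infty$, its eigenvalues are $\nu(\operatorname{spec}L_{22}+o(1))$ and $\operatorname{spec}(L_{11}-L_{12}L_{22}^{-1}L_{21})+o(1)$ [22, Ch. 2].

Call the linear system obtained by imposing $\delta\dot N=0$ the *reduced system*. It suffices to show that the fast block is stable, and that the reduced eigenvalues are negative except for at most $\dim\mathcal E$ zeros.

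Changing the sign of an idle neuron fixes the equilibrium and preserves both the dynamics and $\mathcal E$. So the count splits according to which idle neurons a weight touches.

**Step 2: weights touching idle neurons.** A weight with both ends idle, including a diagonal entry of $N_l$, decouples. Its eigenvalue is $-1$ for $A$, $-2\nu$ for $N$, and $0$ for $B$. The zeros are accounted for by operation 3.

Now fix one idle neuron in layer $l$. Its outgoing $A$ and $B$ weights do not affect activities to first order. They contribute eigenvalues $-1$ and $0$, the latter again from operation 3.

Let $\beta,\alpha,q$ be its incoming basal, apical and lateral weights from non-idle units, and let $\zeta\in\mathbb R^T$ be its first-order activity. With idle rows omitted from all matrices,
$$\tau_l\zeta=w_lZ_{l-1}^\top\beta+w_{l+1}(Z_{l+1}^\top\alpha-Z_l^\top q),$$
$$\dot\beta=Z_{l-1}\zeta-C_{l-1}\beta,\qquad\dot\alpha=Z_{l+1}\zeta-\alpha,\qquad\dot q=\nu(N_lZ_l\zeta-q).$$
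The fast block is $-(I+w_{l+1}N_l/\tau_l)$, which is stable.

Put $D_l=\tau_lI+w_{l+1}Z_l^\top N_lZ_l$. It equals $H_l$ on $S_l$ and $\tau_lI$ on $S_l^\perp$. The reduced system is gradient descent, in a constant diagonal metric, of
$$\min_\zeta\Big[w_l|Z_{l-1}^\top\beta-P_{l-1}\zeta|^2+w_{l+1}|\alpha-Z_{l+1}\zeta|^2+\langle\zeta,(D_l-H_l)\zeta\rangle\Big].$$

We check that $H_l\prec\tau_lI$ on $S_l^\perp$. Since $\phi_l+\phi_{l+1}<\pi/2$, its eigenvalue on $z_{l,p}^\perp$ is
$$J(\tan\phi_l+\tan\phi_{l+1})<J(\tan\phi_l+\cot\phi_l)=w_l .$$
Orthogonally to the $k$ planes, $H_l$ is at most $w_1$ if $l=1$, at most $\lambda_{k+1}$ if $l=n-1$, and zero otherwise. The two hypotheses of the theorem make these bounds smaller than $\tau_l$ whenever the layer has an idle neuron.

The form is therefore nonnegative, and its kernel is parametrized by $\zeta\in S_l$. These $k$ zeros are accounted for by rotating the idle neuron into the $k$ active ones.

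**Step 3: the active weights.** We may now assume that all hidden widths equal $k$. Strict admissibility gives $N_l\succ0$. Write $\Delta_l=\delta Z_l$, with $\Delta_0=\Delta_n=0$, and use Frobenius inner products.

At fixed $A$ and $B$ we have $\Delta=-\mathbb M^{-1}(\delta M_lZ_l)_l$. So the map $\delta M\mapsto\delta C$ is symmetric, and it is negative definite because
$$\sum_l\langle\delta M_l,\delta C_l\rangle=-2\big\langle(\delta M_lZ_l)_l,\ \mathbb M^{-1}(\delta M_lZ_l)_l\big\rangle .$$
The map $\delta C_l\mapsto w_{l+1}(N_l\delta C_l+\delta C_lN_l)$ is symmetric positive definite. The fast block is the product of these two maps, so its eigenvalues are negative. The reduced system is defined by $\delta C_l=0$.

In the reduced system, $\delta B_l-\delta A_l$ decays at rate one for $2\le l<n$. It remains to study the invariant subspace where these differences vanish. Let $\Omega_l$ be the weight perturbation on link $l$, and put $\Gamma_l=\Delta_lZ_{l-1}^\top+Z_l\Delta_{l-1}^\top$. Then $\dot\Omega_l=\Gamma_l-\Omega_lC_{l-1}$, and
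$$(\mathbb M\Delta)_l+\delta M_lZ_l=w_l\Omega_lZ_{l-1}+w_{l+1}\Omega_{l+1}^\top Z_{l+1}.$$
These are the Lagrange conditions for minimizing, over $\Delta$ with all $\delta C_l=0$, the form
$$E(\Omega,\Delta)=\sum_{l=1}^nw_l\big\|\Omega_lC_{l-1}^{1/2}-\Gamma_lC_{l-1}^{-1/2}\big\|_F^2+\mathcal H(\Delta),$$
where
$$\mathcal H(\Delta)=\langle\Delta,\mathbb M\Delta\rangle-\sum_{l=1}^nw_l\big\|\Gamma_lC_{l-1}^{-1/2}\big\|_F^2 .$$
The minimizer is unique since $\mathbb M\succ0$, and $\dot\Omega_l=-(2w_l)^{-1}\partial_{\Omega_l}\min_\Delta E$. It thus suffices to show that $\mathcal H\ge0$, with kernel spanned by operations 1 and 2.

**Step 4: positivity of $\mathcal H$.** Consider the function
$$\sum_{l<n}w_l\operatorname{Tr}(P_{l-1}P_l)+\operatorname{Tr}(P_{n-1}K)$$
on hidden activities with orthonormal rows. By (7), the equilibrium is a critical point with multipliers $M_l$. Expanding the Lagrangian shows that the second-order term is $-\mathcal H$. The function is invariant under operations 1 and 2, so their tangent vectors lie in $\ker\mathcal H$.

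Removing the directions of operation 1, we may assume $\Delta_lZ_l^\top=0$. Write row $p$ of $\Delta_l$ as
$$\sum_qx_l^{pq}z_{l,q}^\perp+\sum_e\xi_l^{pe}\,e .$$
Here $e$ runs over an orthonormal joint eigenbasis of $P_0$ and $K$ on the complement of the $k$ planes. For $2\le l<n$,
$$\Gamma_l^{pq}=-\sin\phi_{l,q}\,x_l^{pq}+\sin\phi_{l,p}\,x_{l-1}^{qp}.$$
The terms $l=1$ and $l=n$ of the sum in $\mathcal H$ are diagonal in these coordinates. Hence $\mathcal H$ splits into three kinds of block.

*The block $\xi^{pe}$.* If $e\in S_0$, its matrix is $\mathbb M_p$ with $w_1$ subtracted from the first diagonal entry. By (11), it has the positive null vector $(\cos\psi_{l,p})_l$, which rotates $u_p$ toward $e$.

Otherwise $e\perp S_0$ and $Ke=\lambda'e$, with $\lambda'\le\lambda_p$. Then $\lambda'$ is subtracted from the last diagonal entry. Apply Lemma 1 to $(\sin\psi_{l,p})_l$. The block is positive definite unless $\lambda'=\lambda_p$, in which case that vector is a null vector and rotates $v_p$ toward $e$. In every case, Lemma 1 shows that the block is nonnegative and its kernel comes from operation 2.

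*The block $(x^{pq},x^{qp})$ with $p\ne q$.* Use the coordinates $(-x_l^{pq},x_l^{qp})$. Each coordinate is coupled to both coordinates of each adjacent hidden layer. The entries are $-w_l\cos\phi_{l,p}\cos\phi_{l,q}$ and $-w_l\sin\phi_{l,p}\sin\phi_{l,q}$, and there are no other off-diagonal entries. The block is irreducible since $n\ge3$.

Rotating the plane of $u_p$ and $u_q$ is an instance of operation 2. It gives the null vector
$$(-x_l^{pq},x_l^{qp})=(\cos\psi_{l,p}\sin\psi_{l,q},\ \cos\psi_{l,q}\sin\psi_{l,p}),$$
which is positive. By Lemma 1, the block is nonnegative and has no other null direction.

*The block $x^{pp}$.* Put $y_l=x_l^{pp}-x_{l-1}^{pp}$, with $x_0^{pp}=x_n^{pp}=0$. Then $\sum_l y_l=0$, and the form is
$$\sum_{l=1}^n\frac{\cos2\phi_l}{s_l}\,y_l^2=2J\sum_{l=1}^ny_l^2\cot2\phi_l .$$
Its positivity is the infinitesimal form of a concavity property in [19, 20]. Directly, for $\alpha,\alpha'>0$ with $\alpha+\alpha'<\pi$,
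$$y^2\cot\alpha+y'^2\cot\alpha'-(y+y')^2\cot(\alpha+\alpha')=\frac{\frac{\sin\alpha'}{\sin\alpha}y^2+\frac{\sin\alpha}{\sin\alpha'}y'^2-2yy'\cos(\alpha+\alpha')}{\sin(\alpha+\alpha')},$$
which is positive definite. Merging the first $n-1$ terms in turn bounds the sum below by $y_n^2[\cot(\pi-2\phi_n)+\cot2\phi_n]=0$. Equality forces all $y_l=0$.

This completes the eigenvalue count. $\square$

### B.3 Proof of Theorem 3

By Sec. B.1, $F=0$ forces $\mathcal J=0$. So $P_l$ commutes with $P_{l+1}$ for every hidden $l$. A unit vector $h\in S_l\cap S_{l+1}^\perp$ would have $\langle h,H_lh\rangle\le w_l<\tau_l$, contradicting (8). Therefore
$$S_1\subseteq S_2\subseteq\dots\subseteq S_n\subseteq S_0^\perp .$$
In each of two cases, we find a component of the linearization that obeys a closed, unstable equation. Again write $\Delta_l=\delta Z_l$.

**Case $S_1=0$.** Let $l$ be the last hidden layer with $S_l=0$. For $1\le m\le l$, stationarity gives $N_m=0$ and $A_{m+1}=0$. Hence
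$$\tau_m\Delta_m=w_m(B_m\Delta_{m-1}+\delta B_mZ_{m-1})+w_{m+1}\delta A_{m+1}^\top Z_{m+1}.$$
Multiplying on the right by $P_n$ gives $\Delta_mP_n=0$ for $m<l$, and $\tau_l\Delta_lP_n=w_{l+1}\delta A_{l+1}^\top Z_{l+1}$. It follows that
$$\delta\dot A_{l+1}=\eta_a\Big(\frac{a_l}{b_l+c_l}C_{l+1}-I\Big)\delta A_{l+1}.$$
The top eigenvalue of $C_{l+1}$ is $1$ if $l+1<n$, and $\lambda_1$ otherwise. By hypothesis, the equation is unstable.

**Case $S_1\neq0$.** Multiplying the linearized neural equations on the right by $P_0$ gives $\mathbb M\Delta P_0=(w_1\delta B_1X,0,\dots,0)$. So
$$\delta\dot B_1=\eta_b\big(w_1(\mathbb M^{-1})_{11}-I\big)\,\delta B_1\,C_x .$$
On the range of $Z_1$, the block $(\mathbb M^{-1})_{11}$ is the inverse of the Schur complement form $h_1\mapsto\min_{h_2,\dots,h_{n-1}}\mathcal Q(h)$.

Take a unit $z\in S_1$ and $h_l=\xi_lz$ with $\xi_1=1$. By (15),
$$\mathcal Q(h)\le\sum_{l=2}^{n-1}w_l(\xi_l-\xi_{l-1})^2+\lambda_1\xi_{n-1}^2 .$$
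The minimum of the right side is $(s_2+\dots+s_{n-1}+1/\lambda_1)^{-1}$, which is less than $w_1$ by (3). Thus $w_1(\mathbb M^{-1})_{11}$ has an eigenvalue greater than one. Since $C_x\succ0$, the equation is unstable. $\square$

### B.4 Proof of Theorem 4

Let $t\le1$. If some $S_l=0$, then $F=0$ by (7), so assume otherwise. In this proof, $\phi_l$ is the largest angle between a vector of $S_l$ and the space $S_{l-1}$.

Write $H_l/w_l=P_{l-1}+\epsilon_l\widehat G_{l+1}$. For $l\le n-2$, take $\epsilon_l=a_l/b_l$ and $\widehat G_{l+1}=G_{l+1}$. In the last hidden layer, take $\epsilon_{n-1}=\lambda_1s_{n-1}<1$ and $\widehat G_n=K/\lambda_1$. In every layer, $0\preceq\widehat G_{l+1}\preceq I$ and $\epsilon_l\le1$, and either $\epsilon_l<1$ or $c_l>0$.

**Step 1: $\phi_l\le\pi/4$.** Choose a unit $z\in S_l$ with $P_lP_{l-1}z=\varrho z$, where $\varrho=\cos^2\phi_l$. Put $g=\epsilon_l\langle z,\widehat G_{l+1}z\rangle$. By (8), $\varrho+g\ge1+c_l/b_l$ and
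$$\varrho(1-\varrho)=|(I-P_l)P_{l-1}z|^2=\epsilon_l^2\,|(I-P_l)\widehat G_{l+1}z|^2\le g(\epsilon_l-g).\tag{16}$$
The last step uses $\widehat G_{l+1}^2\preceq\widehat G_{l+1}$.

If $\varrho<1/2$, then $g\ge1-\varrho>1/2$, so $g(\epsilon_l-g)\le g(1-g)\le\varrho(1-\varrho)$. The first inequality is strict if $\epsilon_l<1$, and the second is strict if $c_l>0$. This contradicts (16).

**Step 2: $\sin2\phi_l\le\epsilon_l\sin2\phi_{l+1}$ for $l\le n-2$.** Put $\phi=\phi_{l+1}$. By (16), it suffices to prove $\langle z',G_{l+1}z\rangle\le\sin\phi\cos\phi$ for unit vectors $z\in S_l$ and $z'\perp S_l$. This is clear if $\phi=0$.

Otherwise, let $\xi=\sqrt{\tan\phi}\,z+\sqrt{\cot\phi}\,z'$. Polarization and $0\preceq G_{l+1}\preceq P_{l+1}$ give
$$4\langle z',G_{l+1}z\rangle\le|P_{l+1}\xi|^2\le\max_{0\le\alpha\le\phi}\big(\sqrt{\tan\phi}\cos\alpha+\sqrt{\cot\phi}\sin\alpha\big)^2=4\sin\phi\cos\phi .$$
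The maximum is attained at $\alpha=\phi$ because $\phi\le\pi/4$.

**Step 3: summing the angles.** Define $\beta,\delta\in[0,\pi/2]$ by
$$\sqrt{\lambda_1}\sin\beta=\|YP_{n-1}\|,\qquad \sqrt{\lambda_1}\sin\delta=\|YP_0\|=\|C_{yx}C_x^{-1/2}\|,$$
and put $\beta'=\min(\beta,\pi/4)$. In the last hidden layer $\langle z,\widehat G_nz\rangle\le\sin^2\beta$, so (16) gives $\sin2\phi_{n-1}\le\epsilon_{n-1}\sin2\beta'$. By Step 2 and concavity of the sine,
$$\sin2\phi_l\le\lambda_1s_l\sin2\beta'\le\sin(2\lambda_1s_l\beta').$$
By Step 1, $\phi_l\le\lambda_1s_l\beta$. This is strict if $\beta>0$, since $0<\lambda_1s_l<1$.

The function $z\mapsto\arcsin|\widehat G_n^{1/2}z|$ is 1-Lipschitz on the unit sphere. Indeed, it is the angle between the isometric image $(\widehat G_n^{1/2}z,(I-\widehat G_n)^{1/2}z)$ and the second summand. Moving from $S_{n-1}$ to $S_0$ one layer at a time therefore gives
$$\beta\le\delta+\sum_{l<n}\phi_l\le\delta+t\beta .$$
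By (7), $\|FC_x^{1/2}\|=\|FX\|\le\sqrt{\lambda_1}\sin\beta$. If $t<1$, then $\sin\delta\ge\sin((1-t)\beta)\ge(1-t)\sin\beta$, which proves the bound. If $t=1$ and $\delta=0$, strictness forces $\beta=0$, so $F=0$.

**Optimality.** Let all $c_l=0$, and use the scalar construction of Sec. A.2 with
$$\phi_l=\tfrac12\arcsin(2Js_l)\quad(l<n),\qquad \phi_n=\tfrac\pi2-\tfrac12\arcsin(2J/\lambda_1).$$
As $J\to0$, the total angle is $\theta=\pi/2-(1-t)J/\lambda_1+O(J^3)$. For small $J$ it is less than $\pi/2$, so all $\kappa_l>0$. The ratio of the two norms is $\prod_l\cos\phi_l/\cos\theta$, which tends to $1/(1-t)$. $\square$

### B.5 Proof of Proposition 1

Section A.2, with all $\phi_l=\phi=\theta/n$, gives an equilibrium with $A_l=B_l=\cos\phi$ and $N_l=\cos2\phi>0$. Rescale time so that $\eta_b=1$. Identify the plane of the data with $\mathbb C$, and perturb as
$$z_l=e^{il\phi}(1+r_l+i\omega_l),\qquad B_l=(1+\beta_l)\cos\phi,\qquad A_{l+1}=(1+\alpha_l)\cos\phi,\qquad \delta N_l=p_l\cos^2\phi .$$
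Here $r$ and $\omega$ vanish at $l=0$ and $l=n$. Let $(Ur)_l=r_{l+1}$, $L=2I-U-U^\top$ and $D=U-U^\top$. The linearized neural equations are
$$p+Lr+hD\omega=\alpha+\beta,\qquad L\omega-hDr=h(\alpha-\beta).$$
The linearized learning rules are
$$\dot\beta_l+\beta_l=r_l-r_{l-1}-h(\omega_l-\omega_{l-1}),$$
$$\dot\alpha_l+\alpha_l=r_l+r_{l+1}-h(\omega_{l+1}-\omega_l),\qquad \dot p=4\nu(1-h^2)r .$$

Suppose that $\mu$ is an eigenvalue with $\operatorname{Re}\mu\ge0$, and allow the variables to be complex. Put $\mu'=\mu+1-h^2$. Eliminating $\alpha$ and $\beta$ gives
$$(1+\mu)p+\mu Lr-2Ur+(\mu+2)hD\omega=0,\qquad \mu'L\omega=h(\mu Dr+2Ur).$$
If $r=0$, then $\omega,p,\alpha,\beta$ vanish in turn. So $r\neq0$, and hence $\mu\ne0$. Normalize $|r|=1$ and put $g=|L^{-1/2}Dr|^2$. Pairing the first equation with $r$ yields
$$4\nu(1-h^2)\Big(1+\frac1\mu\Big)+\mu\langle r,Lr\rangle-2\langle r,Ur\rangle=h^2\,\frac{\mu+2}{\mu'}\Big(\mu g+2\langle L^{-1}Dr,Ur\rangle\Big).\tag{17}$$

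We use three estimates.

- The matrix $L-ihD$ is unitarily equivalent to $\mathbb M/\cos^2\phi\succ0$, and its complex conjugate is also positive definite. So $\|hL^{-1/2}DL^{-1/2}\|<1$, which gives $h^2g\le\langle r,Lr\rangle$.
- Since $|Dx|^2\le4\langle x,Lx\rangle$ and $D$ is skew, $\|L^{-1/2}D\|\le2$. Also $\|L^{-1/2}\|=1/(2\sin(\pi/2n))\le n/2$. Thus $g\le4$ and $\|L^{-1}D\|\le n$.
- We have $(\mu+2)/\mu'=1+(1+h^2)/\mu'$ and $|\mu'|\ge\max(|\mu|,1-h^2)$. Hence $|(\mu+2)/\mu'|\le2/(1-h^2)$ and $\operatorname{Re}[\mu(\mu+2)/\mu']\le\operatorname{Re}\mu+1+h^2$.

Taking real parts in (17) now gives
$$4\nu(1-h^2)\le2+4h^2(1+h^2)+\frac{4nh^2}{1-h^2},$$
contradicting (6). So all eigenvalues have negative real part.

Finally, let $\nu=1$, $n\ge10$ and $nh^2\le1/3$. The left side of (6) then exceeds $1.9$, and the right side is below $1.8$. The quantity $n\tan^2(\theta/n)$ decreases in $n$ and increases in $\theta$. Both $10\tan^2(\pi/20)$ and $30\tan^2(\pi/30)$ are below $1/3$, which gives the two stated cases. $\square$
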